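# Optimistically Universal Learning for Contextual Bandits with Arbitrary Reward Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary contextual bandits with bounded rewards under general context processes. Blanchard, Hanneke and Jaillet determined the processes that admit universal consistency when the mean reward is unrestricted, continuous, or uniformly continuous in the action. We solve this problem for every class of mean reward functions. Exactly four cases occur, and each admits an optimistically universal learning rule. A single rule serves all classes if and only if the action space is countable. We then let the class depend on the context. For countable action spaces, a process is learnable exactly when its visits below the local sample complexity, taken at an independent random confidence level, satisfy the continuous submeasure condition. An optimistically universal rule again exists. This criterion produces a continuum of distinct families of learnable processes. It also reveals an iterated logarithm threshold on the number of actions, which sample complexities at fixed confidence do not detect.

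## 1. Introduction

In a contextual bandit, a learner repeatedly observes a context, chooses an action, and sees the reward of that action alone. Something is usually known about how the reward depends on the action. It may be concave in a dose or linear in a feature vector, or the useful actions may form a list that varies between customers. Much less is known about the dependence on the context, or about how contexts arrive. We ask which knowledge about the actions permits learning under which context processes.

### 1.1. Universal consistency and optimistic learning

Universal consistency, which goes back to Stone [14], asks for vanishing average excess loss with no assumption on the target. Hanneke [7] proposed to identify all input processes under which it can be achieved. He called a rule *optimistically universal* if it succeeds under every such process. Two families $\mathcal C_1\subset\mathcal C_2$, both containing the i.i.d. processes, are central to this theory. With full feedback, $\mathcal C_2$ characterizes noiseless online learning with bounded losses [3]. For many value spaces it also characterizes learning with adversarial responses [4].

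### 1.2. Universal learning with bandit feedback

Yang and Zhu [15] proved consistency for rewards that are continuous in a Euclidean context. Blanchard, Hanneke and Jaillet [1] developed the general theory. Their main theorem states that, for unrestricted bounded rewards, the learnable processes are $\mathcal C_2$ for finitely many actions (at least two), $\mathcal C_1$ for countably infinitely many, and none for uncountably many. They also treated continuous and uniformly continuous rewards, and gave optimistically universal rules throughout. Their sequel [2] concerns rewards that change over time, for which such rules may not exist. Neither paper treats general reward classes.

### 1.3. General reward classes without contexts

Hanneke and Wang [8], extending a notion of Hanneke and Yang [10], showed that a class of mean rewards is PAC learnable under arbitrary noise exactly when its generalized maximin volume is positive at every scale. Chen et al. [5] gave a closely related characterization by fractional covering numbers, and [9] studies adversarial rewards. These results concern a single bandit problem and a sample size that is uniform over the class. They do not address context processes.

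### 1.4. Summary of the present work

We first assume that, at every context, the mean reward belongs to a given class $F$ of functions of the action. Theorem 2.3 determines the learnable processes for every $F$. The main theorem of [1] is the case where $F$ contains all measurable functions. Theorem 2.4 shows that, for countably many actions, the learner need not know $F$.

We next allow a different class $F_x$ at each context $x$. Theorem 2.5 gives an exact criterion and an optimistically universal rule. It applies to countable action spaces and extends to equicontinuous classes on separable metric spaces. Already when context $x$ offers a finite number $K(x)$ of actions, the answer can lie strictly between $\mathcal C_1$ and $\mathcal C_2$ (Corollary 2.6).

### 1.5. Overview of probabilistic techniques

Our lower bounds combine the construction by stages of [1] with an observation of [8]: under binary rewards, a learner has only finitely many possible reward histories at each horizon.

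Context-dependent classes require more, because almost sure consistency is sensitive to rare failures at frequently visited contexts. We show that, under suitable priors, the failures of any learner at different contexts stochastically dominate independent events. The argument is in the spirit of direct product theorems for decision trees [13].

### 1.6. Overview of algorithmic techniques

From [1] we take three ideas: sorting times by their number of duplicates, combining *generalization* across contexts with *personalization* to each context, and comparing the two by importance sampling. We implement the comparison with one alarm per epoch and accuracy level. This accommodates any local learning procedure.

The sampling estimate breaks down at contexts whose sample complexity is comparable to the current time. There the learner computes, from the contexts alone, the risk of using a given accuracy level. It uses that level only if the risk is small relative to the risk accumulated so far.

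### 1.7. Outline of the paper

Section 2 states the results and Section 3 collects tools. Section 4 treats fixed reward classes, and Section 5 treats context-dependent ones.

## 2. Preliminaries and main results

### 2.1. Formal setup

The context space $\mathcal X$ and action space $\mathcal A$ are separable metrizable spaces with their Borel $\sigma$-algebras. A *reward mechanism* is a Markov kernel from $\mathcal X\times\mathcal A$ to $[0,1]$, with mean $\bar r(x,a)$. At time $t$ the learner sees $X_t$, plays $\hat a_t$, and receives a fresh draw $r_t$ from the kernel at $(X_t,\hat a_t)$. A *learning rule* computes $\hat a_t$ measurably from $X_1,\dots,X_t$, the past rewards, and a random seed. The process $\mathbb X=(X_t)_{t\ge1}$, the seed and the reward noise are independent.

For each $x$, let $F_x$ be a nonempty class of measurable functions $\mathcal A\to[0,1]$. A mechanism is *admissible* if $\bar r(x,\cdot)\in F_x$ for all $x$. The noise is unrestricted. We speak of a *fixed class* $F$ when $F_x=F$ for all $x$.

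**Definition 2.1.** A rule is *universally consistent* under $\mathbb X$ if, for every admissible mechanism and every measurable $\pi:\mathcal X\to\mathcal A$,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\bar r(X_t,\pi(X_t))-\bar r(X_t,\hat a_t)\big)\le0\quad\text{a.s.}$$
The process is *learnable* if such a rule exists. A rule is *optimistically universal* if it is universally consistent under every learnable process.

The definition in [1] uses realized rewards. It is equivalent, by the strong law for bounded martingale differences. Write
$$\Delta_f(a)=\sup f-f(a),\qquad v(x)=\sup_a\bar r(x,a),\qquad \Delta(x,a)=v(x)-\bar r(x,a),$$
and $\Delta_t=\Delta(X_t,\hat a_t)$. We call these differences *gaps*. Consistency follows from
$$\sum_{t\le T}\Delta_t=o(T)\quad\text{a.s.}\tag{1}$$
The converse holds whenever there are measurable policies with uniformly arbitrarily small gaps. This is so if $\mathcal A$ is countable, or if $x\mapsto\bar r(x,\cdot)$ is constant on the cells of a countable measurable partition.

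Our rules replace $r_t$ by a Bernoulli variable $y_t$ of mean $r_t$. In their analysis we may therefore assume $y_t=\mathbb 1[U_t\le\bar r(X_t,\hat a_t)]$ with i.i.d. uniform $U_t$. Our lower bounds also use Bernoulli rewards.

### 2.2. Classes of stochastic processes

For a random set of times $S$, let
$$\hat\mu_S(B)=\limsup_{T\to\infty}\frac1T\,|\{t\le T:t\in S,\ X_t\in B\}|.$$
We call $S$ a *$\mathcal C_1$ set* if $\mathbb E\hat\mu_S(B_n)\to0$ for all measurable $B_n\downarrow\emptyset$. This is the extended continuous submeasure condition of [1]. The process is in $\mathcal C_1$ if $\mathbb N$ is a $\mathcal C_1$ set. It is in $\mathcal C_2$ if, for every countable measurable partition of $\mathcal X$, the number of cells visited by time $T$ is almost surely $o(T)$.

Let $\nu(x,T)$ be the number of visits to $x$ up to time $T$, and let $\nu_t=\nu(X_t,t)$. For possibly random budgets $n(x)\in\{0,1,\dots,\infty\}$, put
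$$S[n]=\{t:\nu_t\le n(X_t)\}.$$
This set consists of the first $n(x)$ visits to each $x$. By [1, Proposition 3.2],
$$\mathbb X\in\mathcal C_2\iff S[1]\text{ is a }\mathcal C_1\text{ set}.\tag{2}$$

### 2.3. Main results

**Definition 2.2.** The *generalized maximin volume* [8] of $F$ at scale $\epsilon>0$ is
$$\gamma_\epsilon(F)=\sup_\mu\inf_{f\in F}\mu(\Delta_f\le\epsilon),$$
where $\mu$ ranges over probability measures on $\mathcal A$. We call $F$ *reachable* if some $\mu$ satisfies $\mu(\Delta_f\le\epsilon)>0$ for all $f\in F$ and all $\epsilon>0$.

If every $\gamma_\epsilon(F)$ is positive, then $F$ is reachable: take a mixture of witnesses for $\epsilon=2^{-k}$. So each class falls in exactly one of the following cases.

**Theorem 2.3 (Fixed classes).** *For every fixed class $F$, the learnable processes are as follows, and an optimistically universal rule exists.*

| Case | Condition on $F$ | Learnable processes |
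|---|---|---|
| I | $\gamma_\epsilon=1$ for all $\epsilon$ | all |
| II | $\gamma_\epsilon>0$ for all $\epsilon$, and $\gamma_\epsilon<1$ for some $\epsilon$ | $\mathcal C_2$ |
| III | reachable, and $\gamma_\epsilon=0$ for some $\epsilon$ | $\mathcal C_1$ |
| IV | not reachable | none |

For $|\mathcal A|\ge2$, the class of all measurable functions is in case II, III or IV according as $\mathcal A$ is finite, countably infinite or uncountable. This recovers the main theorem of [1].

Case II does not require a common modulus of continuity. For example, the measurable concave functions on a convex body in $\mathbb R^d$ have $\gamma_\epsilon\ge(\epsilon/2)^d$ for $\epsilon\le 1$. To see this, shrink the body by the factor $\epsilon/2$ towards an $\epsilon/2$-optimal action.

**Theorem 2.4 (Unknown class).** *There is a single rule that is optimistically universal for every fixed class $F$ if and only if $\mathcal A$ is countable.*

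For context-dependent classes we make one measurability assumption.

**(M)** There are measurable $g_1,g_2,\dots:\mathcal X\times\mathcal A\to[0,1]$ such that, for every $x$, the functions $g_l(x,\cdot)$ belong to $F_x$ and are dense in it for pointwise convergence.

A *procedure with budget $n$* makes $n$ adaptive, possibly randomized pulls of a Bernoulli bandit and then outputs an action $b$. For an integer $i\ge1$, let $N_x(\epsilon,i)\in\{0,1,\dots,\infty\}$ be the least budget of a procedure with
$$\sup_{f\in F_x}\mathbb P_f(\Delta_f(b)>\epsilon)<2^{-i}.$$
Finally, give each distinct context $x$, at its first visit, an independent variable $G_x$ with $\mathbb P(G_x=i)=2^{-i}$ for $i\ge1$. These draws are independent of $\mathbb X$.

**Theorem 2.5 (Context-dependent classes).** *Let $\mathcal A$ be countable and assume* (M). *Then $\mathbb X$ is learnable if and only if, for every $\epsilon>0$,*
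$$\{t:\ \nu_t\le N_{X_t}(\epsilon,G_{X_t})\}\ \text{ is a }\mathcal C_1\text{ set}.\tag{3}$$
*An optimistically universal rule exists.*

Section 5.3 extends this to equicontinuous classes on uncountable action spaces.

**Corollary 2.6 (Varying number of actions).** *Let $\mathcal A=\mathbb N$ and let $K:\mathcal X\to\{2,3,\dots\}$ be measurable. Let $F_x$ consist of all functions vanishing at the actions $a>K(x)$. Then $\mathbb X$ is learnable if and only if $\{t:\nu_t\le K(X_t)G_{X_t}\}$ is a $\mathcal C_1$ set. In particular, on $\mathcal X=\{0,1,\dots\}$:*

1. *The choices $K(x)=2+\lfloor x^\alpha\rfloor$, $\alpha>0$, give pairwise distinct families of learnable processes.*
2. *The process $X_t=\lfloor\log_2t\rfloor$ is learnable if and only if $\sum_je^{-c2^j/K(j)}<\infty$ for all $c>0$. So it is learnable if $K(X_t)=o(t/\log\log t)$, and it is not if $K(X_t)=\Omega(t/\log\log t)$.*

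## 3. Ingredients for the proofs and algorithms

Throughout, $I_j=\{2^j,\dots,2^{j+1}-1\}$ is the $j$-th *epoch*, for $j\ge0$.

### 3.1. Properties of $\mathcal C_1$ sets

Almost surely finite sets are $\mathcal C_1$ sets. So are subsets and finite unions of $\mathcal C_1$ sets.

**Lemma 3.1.**

1. *For integers $M\ge1$, we have $\hat\mu_{S[Mn+n']}\le M\hat\mu_{S[n]}+\hat\mu_{S[n']}$.*
2. *If $S$ is a $\mathcal C_1$ set and $B_j\downarrow\emptyset$, then $|\{t\le2^{j+1}:t\in S,\ X_t\in B_j\}|=o(2^j)$ almost surely.*
3. *Let $n_0,n_1,\dots$ be measurable budgets. Give the distinct contexts i.i.d. levels $\Gamma_x$, independently of $\mathbb X$, and put $n_\Gamma(x)=n_{\Gamma_x}(x)$. If $S[n_\Gamma]$ is a $\mathcal C_1$ set and $\mathbb P(\Gamma=i)>0$, then $S[n_i]$ is a $\mathcal C_1$ set.*

*Proof.* The number of times $t\le T$ in $S[n]$ with $X_t\in B$ is $\sum_{x\in B}\min(\nu(x,T),n(x))$. This gives the first claim.

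The variables $\hat\mu_S(B_n)$ decrease and their means tend to zero, so they tend to zero almost surely. This gives the second claim.

For the third, the reverse Fatou lemma gives $\mathbb E[\hat\mu_{S[n_\Gamma]}(B)\mid\mathbb X]\ge\mathbb P(\Gamma=i)\,\hat\mu_{S[n_i]}(B)$. ∎

The next construction follows [1, Section 3.1].

**Lemma 3.2.** *Suppose $S$ is not a $\mathcal C_1$ set. Then there are $c>0$, integers $0=T_0<T_1<\cdots$, and disjoint measurable sets $W_1,W_2,\dots$, each partitioned into countably many measurable cells, with the following property. For every $s\ge1$, with probability at least $c$, both of these hold:*

(i) *some $T\in(T_{s-1},T_s]$ satisfies $|\{t\le T:t\in S,\ X_t\in W_s\}|\ge cT$;*

(ii) *no cell of $W_s$ contains two distinct points among $X_1,\dots,X_{T_s}$.*

*Proof.* Take $B_n\downarrow\emptyset$ and $c>0$ with $\mathbb E\hat\mu_S(B_n)\ge5c$ for all $n$. Then $\mathbb P(\hat\mu_S(B_n)>c)\ge4c$. Put $n_1=1$.

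Given $n_s$ and $T_{s-1}$, choose $T_s$ so that (i), with $B_{n_s}$ in place of $W_s$, has probability at least $3c$. Choose $n_{s+1}>n_s$ so that $B_{n_{s+1}}$ is visited by time $T_s$ with probability at most $c$. Set $W_s=B_{n_s}\setminus B_{n_{s+1}}$. By separability, $W_s$ has a countable partition into cells of diameter so small that (ii) fails with probability at most $c$. ∎

### 3.2. Dense policies and experts

Given policies $\pi_1,\pi_2,\dots$ and a mechanism, call a set of times $S$ *approximable* if
$$2^{-j}\min_{l\le j+2}\ \sum_{t\in S\cap I_j}\Delta(X_t,\pi_l(X_t))\to0\quad\text{a.s.}$$
The following is a version of Hanneke's density lemma [7].

**Lemma 3.3.** *There are measurable maps $h_l:\mathcal X\to\mathbb N$, $l\geq 1$, including all constant maps, with the following property. Suppose that actions $a_1,a_2,\dots$ satisfy $\inf_i\Delta(X_t,a_i)=0$ for all $t$, almost surely. Then every $\mathcal C_1$ set is approximable by the policies $\pi_l(x)=a_{h_l(x)}$.*

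*Proof.* Let $\mathcal G$ be a countable algebra generating the Borel sets. Let $(h_l)$ enumerate the finitely valued maps with level sets in $\mathcal G$.

For a $\mathcal C_1$ set $S$, the set function $\phi=\mathbb E\hat\mu_S$ is monotone, subadditive and continuous at $\emptyset$. Hence the sets $B$ with $\inf_{B'\in\mathcal G}\phi(B\triangle B')=0$ form a monotone class, which must contain all Borel sets. For measurable $h:\mathcal X\to\mathbb N$ we have $\phi(h>n)\to0$. Approximating the first $n$ level sets of $h$ gives $\inf_l\phi(h_l\ne h)=0$. Thus $\inf_l\hat\mu_S(h_l\ne h)=0$ almost surely.

Fix $\eta>0$ and let $h(x)$ be the least $i$ with $\bar r(x,a_i)\ge\sup_{i'}\bar r(x,a_{i'})-\eta$. For each $l$, almost surely,
$$\limsup_j2^{-j}\sum_{t\in S\cap I_j}\Delta(X_t,\pi_l(X_t))\le\eta+2\hat\mu_S(h_l\ne h).$$
Take the infimum over $l$ and let $\eta\to0$. ∎

**Theorem 3.4 (Neu [12]).** *There are an algorithm* EXP3.IX *for adversarial bandits with $K\ge2$ arms and rewards in $[0,1]$, and a universal constant $C$, with the following property. For each $n$ and $\delta\le1/2$, with probability at least $1-\delta$, the regret against the best arm over the first $n$ rounds is at most $C\sqrt{Kn\ln K}\,\ln(1/\delta)$. The algorithm does not depend on $n$ or $\delta$.*

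### 3.3. Local procedures

An *$(\eta,\delta)$-tournament* among $R$ actions pulls each of them $\lceil2\eta^{-2}\ln(2R/\delta)\rceil$ times and outputs the empirically best one. By Hoeffding's inequality, with probability at least $1-\delta$ the mean of the output is within $\eta$ of the best of the $R$ means.

**Lemma 3.5.** *Let $\mathcal A$ be countable and assume* (M).

1. *In the definition of $N_x(\epsilon,i)$, the supremum may be restricted to the functions $g_l(x,\cdot)$. The map $x\mapsto N_x(\epsilon,i)$ is measurable. Where it is finite, a procedure attaining it can be chosen measurably in $x$.*
2. *There is an integer $C_0=C_0(\epsilon)\geq 1$ such that, for all $x$ and all $i,l\ge1$,*
$$N_x(\epsilon,i+l)\le C_02^l\big(N_x(\epsilon/2,i)+i\big).$$

*Proof.* The failure probability of a procedure is a countable sum, over histories and outputs $b$, of a nonnegative continuous function of $f$ times $\mathbb 1[\Delta_f(b)>\epsilon]$. Since $f\mapsto\sup f$ is lower semicontinuous, so is this sum. Its supremum over a dense subset therefore equals its supremum over $F_x$.

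Every procedure with budget $n$ is a mixture of countably many deterministic ones. It can be approximated in total variation by finite rational mixtures. The inequality defining $N_x$ is strict, so these countably many mixtures suffice. Choose the first that works with the least budget. This proves the first claim.

For the second, run $l+2$ independent copies of a procedure attaining $N_x(\epsilon/2,i)$. The worst-case probability that all fail is less than $2^{-(l+2)i}\le2^{-i-l-1}$. Then hold an $(\epsilon/2,2^{-i-l-1})$-tournament among their outputs. It costs $O_\epsilon(l(i+l))=O_\epsilon(2^li)$ pulls. ∎

### 3.4. A dominating measure for a learning rule

Fix a rule and a process. For $y\in\{0,1\}^{t-1}$, let $a_t(y)$ be the action the rule would play at time $t$ after receiving the rewards $y$. It depends only on $\mathbb X$ and the seed. Define a finite measure on $\mathcal A$ by
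$$\lambda_T(B)=\sum_{t\le T}\ \sum_{y\in\{0,1\}^{t-1}}\mathbb P(a_t(y)\in B).$$
For every mechanism with Bernoulli rewards, including a randomly chosen one,
$$\sum_{t\le T}\mathbb P(\hat a_t\in B)\le\lambda_T(B).\tag{4}$$

## 4. Fixed reward classes

### 4.1. Necessary conditions

**Proposition 4.1.**

1. *If $F$ is not reachable, then under every process, every rule is inconsistent for some admissible mechanism that does not depend on the context.*
2. *If $\gamma_\epsilon(F)=0$ for some $\epsilon$, then every learnable process is in $\mathcal C_1$.*
3. *If $\gamma_\epsilon(F)<1$ for some $\epsilon$, then every learnable process is in $\mathcal C_2$.*

*Proof.* Fix a rule. The mechanisms below are constant on the cells of a countable partition, so it suffices to refute (1).

*Claim 1.* Let $\mu=\sum_{T\geq 1}2^{-T}\lambda_T/\lambda_T(\mathcal A)$. There are $f\in F$ and $\epsilon>0$ with $\mu(\Delta_f\le\epsilon)=0$. Take $\bar r(x,\cdot)=f$ for all $x$. By (4), almost surely $\Delta_t>\epsilon$ for all $t$.

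*Claim 2.* Let $\mathbb X\notin\mathcal C_1$ and apply Lemma 3.2 to $S=\mathbb N$. Since $\gamma_\epsilon=0$, there is $f_s\in F$ with $\lambda_{T_s}(\Delta_{f_s}\le\epsilon)\le c/2$. Use the mean function $f_s$ on $W_s$, and $f_1$ outside $\bigcup_sW_s$.

By (4), with probability at least $c/2$, property (i) holds and every action up to time $T_s$ has $\Delta_{f_s}>\epsilon$. In that case $\sum_{t\le T}\Delta_t\ge c\epsilon T$ for some $T>T_{s-1}$. With probability at least $c/2$ this happens for infinitely many $s$.

*Claim 3.* Let $\mathbb X\notin\mathcal C_2$. By (2), we may apply Lemma 3.2 to $S=S[1]$. Let $E_s$ be the event that (i) and (ii) hold, and on $E_s$ let $\tau_s$ be the first $T$ in (i). Both depend only on $\mathbb X$. The set
$$\mathcal K_s=\Big\{h\in L^2(\lambda_{T_s}):0\le h\le1,\ \int h\,d\lambda_{T_s}\ge c^2\Big\}$$
is convex and weakly compact. Put $\beta=c^2(1-\gamma_\epsilon)/2$. By the definition of $\gamma_\epsilon$, each $h\in\mathcal K_s$ has some $f\in F$ with $\int_{\{\Delta_f>\epsilon\}}h\,d\lambda_{T_s}>\beta$. By compactness, finitely many $f$ suffice. The minimax theorem then gives a finitely supported prior $P_s$ on $F$ such that
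$$\int P_s(\{f:\Delta_f(a)>\epsilon\})\,h(a)\,d\lambda_{T_s}(a)\ge\beta\qquad\text{for all }h\in\mathcal K_s.\tag{5}$$

Give each cell of each $W_s$ an independent mean function drawn from $P_s$. Use a fixed element of $F$ elsewhere. Under this random mechanism, define
$$m_s(B)=\mathbb E\Big[\frac{\mathbb 1_{E_s}}{\tau_s}\sum_{t\le\tau_s}\mathbb 1[\nu_t=1,\ X_t\in W_s,\ \hat a_t\in B]\Big].$$
Then $m_s\le\lambda_{T_s}$ by (4), and $m_s(\mathcal A)\ge c^2$. So the density of $m_s$ belongs to $\mathcal K_s$.

By (ii), each time counted in $m_s$ is the first visit to its cell. Given $\mathbb X$, the action at that time is therefore independent of the function assigned to the cell. Hence (5) gives
$$\mathbb E\Big[\frac{\mathbb 1_{E_s}}{\tau_s}\sum_{t\le\tau_s}\Delta_t\Big]\ge\epsilon\beta.$$
By the reverse Fatou lemma, $\mathbb E\limsup_TT^{-1}\sum_{t\le T}\Delta_t\ge\epsilon\beta$. By Fubini's theorem, (1) fails for some realization of the mechanism. ∎

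### 4.2. A learning rule with audits

We describe the rule in a form that also serves Section 5. Its inputs are:

- measurable policies $\pi_1,\pi_2,\dots$;
- for each $k\ge1$, a measurable budget $M_k:\mathcal X\to\{0,1,\dots,\infty\}$;
- wherever $M_k(x)<\infty$, a procedure $Q_k(x)$ with that budget, measurable in $x$;
- a set $D$ of times on which to act, where $X_1,\dots,X_t$ determine whether $t\in D$.

Let $e_k(x)$ be the expected gap of the output of $Q_k(x)$ under $\bar r(x,\cdot)$. The rule does not use $e_k$.

A time $t\in I_j$ is *$k$-mature* if $k\le j$ and $\nu_t>8^kM_k(X_t)$. A $k$-mature time is *$k$-light* if $M_k(X_t)\le2^{j/8}$, and *$k$-heavy* otherwise. Let $\kappa(t)$ be the largest $k$ for which $t$ is $k$-light, or $0$ if there is none. Put $D_k=\{t\in D:\kappa(t)=k\}$.

**Algorithm 1.** Treat each set $J=D_k\cap I_j$ separately, with a fresh copy of EXP3.IX whose arms are $\pi_1,\dots,\pi_{j+2}$. If $k=0$, follow this copy throughout $J$. If $k\ge1$, proceed as follows.

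1. Group the visits in $J$ to each context $x$ into consecutive *batches* of $\lceil2^{j/4}\rceil$ visits. The last batch may be incomplete. To *personalize* a batch is to run a fresh copy of $Q_k(x)$ on its first $M_k(x)$ visits and play the output on the rest.
2. When a batch opens, *audit* it independently with probability $p=2^{-j/4}$. Personalize the audited batches. Follow EXP3.IX at all other times.
3. After each $t\in J$, compute
$$Z(t)=\sum_{s\in J,\,s\le t}\Big(\frac{\mathbb 1[s\text{ is in an audited batch}]}{p}-1\Big)y_s.$$
4. The first time $Z(t)>2^{j-k}$, raise the *alarm*. Regroup the remaining visits of $J$ into new batches and personalize all of them.

**Proposition 4.2.** *Suppose that $v$ is measurable, that every $D_k$ is approximable, and that*
$$\lim_{k_0\to\infty}\limsup_{T\to\infty}\frac1T\sum_{k\ge k_0}\ \sum_{t\le T,\,t\in D_k}e_k(X_t)=0\quad\text{a.s.}\tag{6}$$
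*Then Algorithm 1 satisfies $\sum_{t\le T,\,t\in D}\Delta_t=o(T)$ almost surely.*

*Proof.* Condition on $\mathbb X$. Fix $J=D_k\cap I_j$ with $1\le k\le j$, and put $u=2^{15j/16}$.

*Cost of local learning.* Each context appearing in $J$ is visited more than $8^kM_k(x)$ times before time $2^{j+1}$. Hence $\sum_xM_k(x)\le2^{j-k}$, where the sum is over these contexts. A context with $n_x$ visits in $J$ has at most $1+n_x2^{-j/4}$ batches. If all batches were personalized, the procedures would thus use at most
$$2^{j-k}+2^{j/8}\,2^{j}\,2^{-j/4}\le2^{j-k}+u\tag{7}$$
pulls. The same bound holds after regrouping.

*Concentration.* Consider first the run in which the alarm is ignored. It agrees with the true run up to and including the alarm time. With all sums over $s\in J$, $s\le t$, define
$$R(t)=\sum\Delta_s,\qquad E(t)=\sum e_k(X_s),\qquad V(t)=\sum v(X_s),\qquad Y(t)=Z(t)+\sum y_s.$$
The variable $Y(t)$ is a sum of independent contributions, one per batch. Its mean is the expected reward obtained by personalizing every batch. By (7),
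$$V(t)-E(t)-2^{j-k}-u\le\mathbb EY(t)\le V(t).$$

For fixed $t\in J$ and $l\le j+2$, each of the following fails with probability $O(\exp(-2^{j/8}))$.

(a) $|Y(t)-\mathbb EY(t)|\le u$. This is Hoeffding's inequality, since the squared ranges of the contributions sum to at most $\lceil2^{j/4}\rceil2^j/p^2\le2^{1+7j/4}$.

(b) $|\sum(y_s-\bar r(X_s,\hat a_s))|\le u$, by Azuma's inequality.

(c) At most $2u$ times lie in audited batches, by Hoeffding's inequality over batches.

(d) Over the unaudited times up to $t$, the sum of the gaps is at most $\sum_{s\in J}\Delta(X_s,\pi_l(X_s))+u$. Here we condition on the audit decisions, apply Theorem 3.4 with $\delta=\exp(-2^{j/8})$, and pass to mean rewards by Azuma's inequality. This bound also holds for $k=0$.

(e) In the true run, over the times after the alarm, the sum of $\Delta_s-e_k(X_s)$ is at most $2^{j-k}+2u$. Here we condition on the history at the alarm, and use (7) and Hoeffding's inequality over the new batches.

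These failure probabilities are summable over $j$, $k\le j$, $t\in I_j$ and $l\le j+2$. So almost surely all the bounds hold for all large $j$. From (a) and (b),
$$R(t)-E(t)-2^{j-k}-3u\le Z(t)\le R(t)+2u.\tag{8}$$

*A bound for all levels.* Before the alarm, $Z(t)\le2^{j-k}$. The alarm time itself contributes at most $1$. Thus (8) and (e) give, for all large $j$ and all $1\le k\le j$,
$$\sum_{t\in D_k\cap I_j}\Delta_t\le\sum_{t\in D_k\cap I_j}e_k(X_t)+3\cdot2^{j-k}+6\cdot2^{15j/16}.\tag{9}$$

*A better bound for each fixed level.* Fix $k\ge0$. By (c), (d) and approximability, the run without alarm has total gap $o(2^j)$ on $D_k\cap I_j$. For $k\geq1$, the upper bound in (8) then shows that no alarm is raised when $j$ is large. Hence $\sum_{t\le T,\,t\in D_k}\Delta_t=o(T)$.

Use this bound for $k<k_0$. Sum (9) over $k\ge k_0$ and $j\le\log_2T$. We obtain
$$\sum_{t\le T,\,t\in D}\Delta_t\le\sum_{k\ge k_0}\ \sum_{t\le2T,\,t\in D_k}e_k(X_t)+12\cdot2^{-k_0}T+o(T).$$
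Let $k_0\to\infty$ and use (6). ∎

### 4.3. Sufficient conditions

*Proof of Theorem 2.3.* Proposition 4.1 gives necessity and settles case IV. In the other cases, let $\mu$ witness reachability. Then $v(x)$ is the $\mu$-essential supremum of $\bar r(x,\cdot)$, so $v$ is measurable.

The learner draws $a_1,a_2,\dots$ i.i.d. from $\mu$. By Fubini's theorem, almost every such sequence satisfies the hypothesis of Lemma 3.3. Condition on the sequence. Run Algorithm 1 with the resulting policies, with $D=\mathbb N$, and with the following procedures.

*Case I.* Take $M_k=0$. Let $Q_k$ output a draw from a measure $\mu_k$ with $\inf_f\mu_k(\Delta_f\le2^{-k})\ge1-2^{-k}$. Then $e_k\le2^{1-k}$, and every $D_k$ is finite.

*Case II.* We use the procedure of [8]. Take $\mu_k$ with $\inf_f\mu_k(\Delta_f\le2^{-k})>0$. Draw enough actions from it that, for each $f\in F$, one of them has gap at most $2^{-k}$ with probability at least $1-2^{-k}$. Then hold a $(2^{-k},2^{-k})$-tournament. The budget $M_k$ is a finite constant, and $e_k\le2^{2-k}$. Apart from finitely many times, $D_k\subset S[8^{k+1}M_{k+1}]$. If $\mathbb X\in\mathcal C_2$, this is a $\mathcal C_1$ set by (2) and Lemma 3.1.

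*Case III.* Take $M_k=\infty$. Then $D_0=\mathbb N$, which is a $\mathcal C_1$ set if $\mathbb X\in\mathcal C_1$.

In each case, Lemma 3.3 and Proposition 4.2 give (1). The rule does not depend on the process. ∎

*Proof of Theorem 2.4.* Suppose $\mathcal A$ is uncountable. Each class $\{\mathbb 1_{\{a\}}\}$ is in case I. Their union is not reachable, since a probability measure has countably many atoms. By the first claim of Proposition 4.1, every rule fails for one of these classes.

Now let $a_1,a_2,\dots$ list $\mathcal A$, with repetitions if needed. Run Algorithm 1 with $D=\mathbb N$ and the policies of Lemma 3.3. Let $Q_k$ be a $(2^{-k},2^{-k})$-tournament among $a_1,\dots,a_k$. Then
$$e_k(x)\le2^{1-k}+d_k(x),\qquad\text{where } d_k(x)=\min_{i\le k}\Delta(x,a_i).$$
Fix any class $F$, a process learnable for $F$, and an admissible mechanism. We check the hypotheses of Proposition 4.2.

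In cases I and II, fix $\epsilon$ and take $\mu$ with $\inf_f\mu(\Delta_f\le\epsilon)>0$. A finite set of sufficiently large $\mu$-measure meets every set $\{\Delta_f\le\epsilon\}$. So $d_k\to0$ uniformly, and (6) holds. In case III, $\{d_k>\eta\}\downarrow\emptyset$ for each $\eta>0$, so (6) follows from $\mathbb X\in\mathcal C_1$.

In cases II and III we have $\mathbb X\in\mathcal C_2$, and each $D_k$ is approximable as in the previous proof. In case I, for each $\eta>0$ some finitely supported $\mu$ satisfies $\int\Delta_f\,d\mu\le\eta$ for all $f\in F$. On any subset of $I_j$, some action in its support has total gap at most $\eta2^j$. The constant policies are among the $\pi_l$, so every set of times is approximable. ∎

## 5. Context-dependent reward classes

In Sections 5.1 and 5.2, the action space is countable and (M) holds.

### 5.1. Necessity of the criterion

Call a finite sequence of actions *$\epsilon$-stuck* for $f$ if, in each of its initial segments, at least half of the actions have $\Delta_f>\epsilon$.

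A budget $n\in\{0,1,\dots,\infty\}$ is *$(\epsilon,p)$-hard at $x$* if the following holds. For every finite $n'$ with $1\le n'\le n$, and every randomized strategy making $n'$ pulls, there is an $l$ such that, under $f=g_l(x,\cdot)$, the pulls are $\epsilon$-stuck with probability greater than $p$.

**Lemma 5.1.** *For $i\ge1$, let $p_i\in(0,1)$ and $w_i\ge0$, with $\sum_iw_i\le1$. Let $n_i$ be a measurable budget such that $n_i(x)$ is $(\epsilon,p_i)$-hard at every $x$. Put $n_0=0$. Give the distinct contexts i.i.d. levels $\Gamma_x\ge0$ with $\mathbb P(\Gamma=i)=w_ip_i$ for $i\ge1$. If $\mathbb X$ is learnable, then $S[n_\Gamma]$ is a $\mathcal C_1$ set.*

*Proof.* Suppose $S[n_\Gamma]$ is not a $\mathcal C_1$ set, and apply Lemma 3.2 to it. Fix any rule. Choose finite nonempty sets $A_s\subset\mathcal A$ with $\lambda_{T_s}(\mathcal A\setminus A_s)\le c/2$. Let $\Omega_s$ be the event that $a_t(y)\in A_s$ for all $t\le T_s$ and all $y$. It depends only on $\mathbb X$ and the seed, and its probability is at least $1-c/2$.

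*Local priors.* Fix $s,i,x$ with $n=\min(n_i(x),T_s)\ge1$. There are finitely many deterministic strategies making $n$ pulls in $A_s$, and their mixtures form a compact set. By hardness, compactness and the minimax theorem, there is a finitely supported prior on the indices $l$ under which each of these strategies is stuck with probability greater than $p_i$. We may take the prior rational. Choosing the first such prior in a fixed enumeration makes it measurable in $x$.

*The mechanism.* Give each cell a level $\Lambda$ and a uniform variable $U$, all independent. Here $\mathbb P(\Lambda=i)=w_i$ for $i\ge1$, and $\Lambda=0$ with the remaining probability. For $x$ in a cell of $W_s$ with $n_\Lambda(x)\ge1$, set $\bar r(x,\cdot)=g_l(x,\cdot)$, where $l$ is the $U$-quantile of the prior for $(s,\Lambda,x)$. Elsewhere use $g_1$. Every realization is measurable and admissible.

*Comparison with independent failures.* Fix $s$. Condition on $\mathbb X$, the seed, all levels $\Lambda$, and the variables $U$ of the cells outside $W_s$. Assume that $\Omega_s$ and (ii) hold.

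Let $x_1,\dots,x_d$ be the distinct contexts in $W_s$ that are visited by time $T_s$ and have $n_\Lambda(x)\ge1$. Let $\Lambda_1,\dots,\Lambda_d$ be their levels. By (ii), their mean functions $f_1,\dots,f_d$ are independent. The conditioning fixes the mean functions at all other contexts visited by time $T_s$.

Let $\xi_u$ be the indicator that the first $\min(n_{\Lambda_u}(x_u),\nu(x_u,T_s))$ actions played at $x_u$ are stuck for $f_u$. For a nondecreasing $\Psi:\{0,1\}^d\to\{0,1\}$, let $\bar\Psi$ be its multilinear extension to $[0,1]^d$, which is also nondecreasing. We claim that
$$\mathbb E\Psi(\xi)\ge\bar\Psi(p_{\Lambda_1},\dots,p_{\Lambda_d}).\tag{10}$$

Under our conditioning, each action is a function of the past rewards. The likelihood of a history therefore factorizes over contexts. Given the history, the $f_u$ remain independent, and the posterior of $f_u$ depends only on the actions and rewards at $x_u$.

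Let $V_u(t)$ be the least conditional probability of $\xi_u=1$, given this local history up to time $t$. The minimum is over deterministic strategies that choose the remaining actions at $x_u$ from $A_s$, using only the local history. An initial segment of a stuck sequence is stuck, so $V_u(0)\ge p_{\Lambda_u}$.

At each time at most one $V_u$ changes. Its conditional expectation does not decrease, because its old value is the minimum, over the next action in $A_s$, of the expected new value. Since $\bar\Psi$ is affine and nondecreasing in each coordinate, $\bar\Psi(V_1(t),\dots,V_d(t))$ is a submartingale. At time $T_s$ it equals the conditional expectation of $\Psi(\xi)$, by posterior independence. This proves (10).

*Conclusion.* Let $\Psi(\xi)$ be the indicator that some $T\in(T_{s-1},T_s]$ satisfies
$$\sum_u\xi_u\min\big(\nu(x_u,T),n_{\Lambda_u}(x_u)\big)\ge cT.$$
When this holds, the definition of a stuck sequence gives $\sum_{t\le T}\Delta_t\ge c\epsilon T/2$.

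A level $\Lambda$ that is kept with probability $p_\Lambda$, and set to $0$ otherwise, has the law of $\Gamma$. So on (ii), the average over the levels of the right side of (10) is the conditional probability of (i) given $\mathbb X$. Hence, with probability at least $c-\mathbb P(\Omega_s^c)\ge c/2$, some $T>T_{s-1}$ satisfies $\sum_{t\le T}\Delta_t\ge c\epsilon T/2$.

With probability at least $c/2$, this happens for infinitely many $s$. By Fubini's theorem, for some fixed mechanism (1) fails with probability at least $c/2$. The rule was arbitrary, so $\mathbb X$ is not learnable. ∎

**Lemma 5.2.** *There is an integer $C_1=C_1(\epsilon)\ge8$ with the following property. If $i\ge4$ and $N=N_x(\epsilon,i)\ge C_1i^4$, then $\lfloor N/8\rfloor$ is $(\epsilon/2,2^{-i/2})$-hard at $x$. The value $N=\infty$ is allowed.*

*Proof.* Otherwise some strategy with a finite number $n\le N/8$ of pulls is $\epsilon/2$-stuck with probability at most $2^{-i/2}$ under every $g_l(x,\cdot)$. Build a procedure as follows.

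1. Run the strategy four times independently.
2. For each run and each $h=0,\dots,\lceil\log_2n\rceil$, sample $3(i+2)$ actions uniformly, with replacement, from its first $\min(2^h,n)$ pulls.
3. Hold an $(\epsilon/2,2^{-i-2})$-tournament among all sampled actions.

If a run is not stuck, then for some $m$ more than half of its first $m$ pulls have gap at most $\epsilon/2$. For $h=\lceil\log_2m\rceil$, more than a quarter of its first $\min(2^h,n)$ pulls have this property. The procedure therefore outputs an action of gap greater than $\epsilon$ with probability at most
$$2^{-2i}+(3/4)^{3(i+2)}+2^{-i-2}\le\tfrac34\,2^{-i}.$$
By Lemma 3.5, its budget is at least $N$.

But its budget is $4n+O_\epsilon(i^2\log^2(2n))$. This is a contradiction if $N=\infty$. If $N<\infty$, then $4n\le N/2$, $i^2\le\sqrt{N/C_1}$ and $\log^2(2n)=O(\sqrt N)$. So the budget is less than $N$ once $C_1$ is large enough. ∎

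**Proposition 5.3.** *Every learnable process satisfies (3) for all $\epsilon>0$.*

*Proof.* Let $n_i(x)=\lfloor N_x(\epsilon,i)/8\rfloor$ when the hypotheses of Lemma 5.2 hold, and let $n_i(x)=0$ otherwise. Apply Lemma 5.1 at accuracy $\epsilon/2$, with $p_i=2^{-i/2}$ and $w_i=2^{-i/2}\mathbb 1[i\ge4]$. These weights sum to less than one, and $w_ip_i=2^{-i}$ for $i\ge4$. Hence $S[n_G]$ is a $\mathcal C_1$ set. By Lemma 3.1, so is $S[n_4]$.

Next let $z_i(x)=\mathbb 1[N_x(\epsilon,i)\ge1]$. If $z_i(x)=1$, every distribution on actions has worst-case probability at least $2^{-i}$ of a gap greater than $\epsilon$. By Lemma 3.5, $z_i(x)$ is therefore $(\epsilon,2^{-i-1})$-hard. Lemma 5.1 with a single level, followed by Lemma 3.1, shows that $S[z_i]$ is a $\mathcal C_1$ set.

For $i\ge4$ we have $N_x(\epsilon,i)\le16n_i(x)+C_1i^4z_i(x)$. Since $N_x(\epsilon,i)$ is nondecreasing in $i$, for every $i_0\ge4$,
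$$N_x(\epsilon,G_x)\le16n_G(x)+16n_4(x)+C_1i_0^4z_{i_0}(x)+C_1G_x^4\,\mathbb 1[G_x>i_0].$$
The first three budgets define $\mathcal C_1$ sets. By the strong law of large numbers, the last defines a set of upper density at most $C_1\mathbb E[G^4\mathbb 1[G>i_0]]$. This tends to zero as $i_0\to\infty$. The first claim of Lemma 3.1 now gives (3). ∎

### 5.2. An optimistically universal rule

Put $M_k(x)=N_x(2^{-k},3k)$, and let $Q_k(x)$ attain this budget. Then $e_k\le2^{1-k}$. Mature, light and heavy times are defined as in Section 4.2. Algorithm 1 will handle light times. We now prepare the treatment of heavy times.

The *block* $(x,m)$ consists of the visits to $x$ with $2^m\le\nu_t<2^{m+1}$. It *opens* at the first such visit. Summing a geometric series for each context gives
$$\sum_{(x,m)\text{ opened by time }T}2^m\le2T.\tag{11}$$

Call the block *$k$-eligible* if $1\le M_k(x)\le2^{m-2k}$. Every $k$-heavy time lies in such a block, because $2^m>\nu_t/2>4^kM_k(X_t)$. For a $k$-eligible block, define
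$$i_k(x,m)=\max\{i\le2^m:N_x(2^{-k},i)\le2^{m-2k}\},\qquad q_k(x,m)=2^{-i_k(x,m)}.$$
Since $3k\le4^k\le2^m$, we have $i_k(x,m)\ge3k$. Thus $q_k(x,m)\le8^{-k}$.

With the contexts held fixed, imagine *marking* each $k$-eligible block independently with probability $q_k(x,m)$. For $t\in I_j$, let $\rho_k(t)$ be the probability that at least $2^{j-k}$ of the $k$-heavy times in $I_j\cap[1,t]$ lie in marked blocks. This number depends only on $X_1,\dots,X_t$, and it is nondecreasing within an epoch. Let $\rho_{k,j}$ be its value at the end of $I_j$.

**Lemma 5.4.** *If (3) holds for all $\epsilon>0$, then almost surely $\sum_j\rho_{k,j}<\infty$ for every $k$.*

*Proof.* Fix $k$. Put $\epsilon=2^{-k}$ and $B_j=\{x:2^{j/8}<M_k(x)<\infty\}$. Since $B_j\downarrow\emptyset$, condition (3) and Lemma 3.1 give
$$\sum_{x\in B_j}\min\big(\nu(x,2^{j+1}),N_x(\epsilon/2,G_x)\big)=o(2^j)\quad\text{a.s.}\tag{12}$$
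Fix a realization of $\mathbb X$ for which (12) holds almost surely in $(G_x)$.

*Step 1: coupling the marks with $(G_x)$.* Let $L_x$ be the supremum of $2^{m+1}$ over marked blocks $(x,m)$, or $0$ if there is none. Put $C=4^{k+1}C_0(\epsilon)$. We claim that, for every $i\ge1$,
$$\mathbb P\big(L_x>C(N_x(\epsilon/2,i)+i)\big)\le2^{-i}.\tag{13}$$
We may assume $N_x(\epsilon/2,i)<\infty$. Let $m_0$ be least with $2^{m_0}\ge4^kC_0(N_x(\epsilon/2,i)+i)$. For $m=m_0+l$ with $l\ge1$, Lemma 3.5 gives $N_x(\epsilon,i+l)\le2^{m-2k}$. Also $i+l\le2^m$. So block $(x,m)$ is marked with probability at most $2^{-i-l}$. Summing over $l$ proves (13), since $2^{m_0+1}\le C(N_x(\epsilon/2,i)+i)$.

The threshold in (13) is nondecreasing in $i$, and $\mathbb P(G_x>i)=2^{-i}$. So (13) is a stochastic domination. We can therefore couple the marks with $(G_x)$, independently across contexts, so that
$$L_x\le C\big(N_x(\epsilon/2,G_x)+G_x\big).$$

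*Step 2: marked heavy times are rare.* A context with a $k$-heavy time in $I_j$ belongs to $B_j$, and it is visited more than $2^{j/8}$ times before time $2^{j+1}$. There are at most $2^{1+7j/8}$ such contexts. By the Borel–Cantelli lemma, for all large $j$ they all have $G_x\le3j$.

Each of them contributes at most $\min(\nu(x,2^{j+1}),L_x)$ times of $I_j$ in marked blocks. The number of $k$-heavy times of $I_j$ in marked blocks is thus at most $C$ times the sum in (12), plus $3Cj\,2^{1+7j/8}$. This is $o(2^j)$ almost surely.

*Step 3: summability.* Let $E_j$ be the event that at least $2^{j-k-1}$ of the $k$-heavy times of $I_j$ lie in marked blocks opened after time $2^{j-k-2}$. By (11), blocks opened earlier contain at most $2^{j-k-1}$ times. Hence $\rho_{k,j}\le\mathbb P(E_j)$.

The event $E_j$ depends only on blocks opened in $(2^{j-k-2},2^{j+1})$. So these events are independent along each residue class of $j$ modulo $k+3$. By Step 2, almost surely only finitely many occur. The second Borel–Cantelli lemma gives $\sum_j\mathbb P(E_j)<\infty$. ∎

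Let $\sigma_{k,j}=\sum_{j'\le j}\rho_{k,j'}$, with $\sigma_{k,-1}=0$. Call $t\in I_j$ *$k$-permitted* if
$$\rho_k(t)\le\frac{2^{-k}}{(2+\sigma_{k,j-1})^2}.\tag{14}$$
Let $\kappa'(t)$ be the largest $k$ for which $t$ is both $k$-heavy and $k$-permitted, or $0$ if there is none. The sets
$$D=\{t:\kappa'(t)\le\kappa(t)\},\qquad H_k=\{t\notin D:\kappa'(t)=k\}\quad(k\ge1)$$
partition $\mathbb N$. Membership of $t$ is determined by $X_1,\dots,X_t$.

**Algorithm 2.**

1. On $D$, run Algorithm 1. Use the procedures $Q_k$ and the policies given by Lemma 3.3 for a listing of $\mathcal A$.
2. On $H_k$, group the times of each block $(x,m)$ into consecutive *cycles* of $2^{m-k}$ times. At the start of each cycle, run a fresh procedure attaining $N_x(2^{-k},i_k(x,m))$. Play its output for the rest of the cycle.

**Proposition 5.5.** *If (3) holds for all $\epsilon>0$, then Algorithm 2 satisfies (1) for every admissible mechanism.*

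*Proof.* *Each fixed level.* By (3) and Lemma 3.1, the times that are not $(k+1)$-mature form a $\mathcal C_1$ set. By Lemma 5.4, $\rho_{k+1,j}\to0$ while $\sigma_{k+1,j}$ stays bounded. So all but finitely many times are $(k+1)$-permitted.

A time that is both $(k+1)$-mature and $(k+1)$-permitted has $\max(\kappa(t),\kappa'(t))>k$. It follows that $D_k$ and $H_k$ are $\mathcal C_1$ sets. Lemma 3.3 and Proposition 4.2 now show that the total gap on $D$ is $o(T)$.

The contexts of $H_k\cap I_j$ lie in $\{x:2^{j/8}<M_k(x)<\infty\}$, and these sets decrease to $\emptyset$. By Lemma 3.1, each $H_k$ almost surely has density zero.

*All large levels together.* Condition on $\mathbb X$. A cycle of $H_k$ *fails* if its procedure outputs an action of gap greater than $2^{-k}$. A block is *spoiled* at level $k$ if at least three of its cycles fail. A block has at most $2^k$ cycles, and all cycles are independent. So blocks are spoiled independently, each with probability at most
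$$8^kq_k(x,m)^3\le q_k(x,m)^2.$$
The set of spoiled blocks is therefore stochastically dominated by the intersection of two independent copies of the set of marked blocks.

Suppose $H_k\cap I_j$ is nonempty, and let $t^*$ be its last element. By this domination, the probability that at least $2^{j-k}$ times of $H_k\cap I_j$ lie in spoiled blocks is at most $\rho_k(t^*)^2$. Since $t^*$ satisfies (14) and $\rho_{k,j}\le1$,
$$\rho_k(t^*)^2\le\frac{2^{-k}\rho_{k,j}}{(1+\sigma_{k,j})^2}\le2^{-k}\Big(\frac1{1+\sigma_{k,j-1}}-\frac1{1+\sigma_{k,j}}\Big).$$
The sum over $j$ is at most $2^{-k}$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and every $j$, fewer than $2^{j-k}$ times of $H_k\cap I_j$ lie in spoiled blocks.

For such $k$ and any $T$, split the total gap on $H_k\cap[1,T]$ into four parts.

- Spoiled blocks contribute at most $\sum_{j\le\log_2T}2^{j-k}\le2\cdot2^{-k}T$.
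- The procedures use at most $2^k2^{m-2k}$ pulls in block $(x,m)$. By (11), these pulls contribute at most $2\cdot2^{-k}T$.
- An unspoiled block has at most two failed cycles. By (11), these cycles contribute at most $4\cdot2^{-k}T$.
- Every remaining time has gap at most $2^{-k}$.

The total is at most $9\cdot2^{-k}T$. Together with the bounds for fixed levels, this gives
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Delta_t\le9\sum_{k\ge k_0}2^{-k}$$
for all large $k_0$, almost surely. This proves (1). ∎

Algorithm 2 does not depend on the law of $\mathbb X$. Propositions 5.3 and 5.5 therefore prove Theorem 2.5.

### 5.3. Uncountable action spaces

**Corollary 5.6.** *Let $\mathcal A$ be a separable metric space with a countable dense subset $\mathcal A_0$. Assume* (M), *and assume that each $F_x$ is equicontinuous, with no uniformity in $x$. Then the conclusions of Theorem 2.5 hold, with $N_x$ computed for the restrictions of the functions to $\mathcal A_0$.*

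*Proof.* Suprema over $\mathcal A$ and $\mathcal A_0$ agree. So consistency is equivalent to (1), and Algorithm 2 on $\mathcal A_0$ gives sufficiency.

For necessity, it is enough to extend Lemma 5.1 to rules playing in $\mathcal A$. The constant $c$ in its proof does not depend on the rule. Given a rule, replace its action $\hat a_t$ by the first $a\in\mathcal A_0$ with
$$\sup_l|g_l(X_t,a)-g_l(X_t,\hat a_t)|\le2^{-t}c/4,$$
and pass the resulting reward back to the rule. Such an $a$ exists by equicontinuity.

The proof of Lemma 5.1 gives a Bernoulli mechanism with means $g_{l(x)}(x,\cdot)$ under which the modified rule violates (1) with probability at least $c/2$. The original and modified runs can be coupled to receive identical rewards with probability at least $1-c/4$. On that event their total gaps differ by at most $1$. So the original rule violates (1) with probability at least $c/4$. ∎

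### 5.4. A varying number of actions

*Proof of Corollary 2.6.* Assumption (M) holds: take the finitely supported rational vectors and truncate them after coordinate $K(x)$.

We use two known bounds for $K\ge2$ Bernoulli arms. For $\delta\le1/2$, a budget of $O(K\epsilon^{-2}\log(1/\delta))$ suffices to find an $\epsilon$-optimal arm with probability $1-\delta$ [6]. For $\epsilon$ and $\delta$ below absolute constants, a budget of this order is also necessary [11, Theorem 1].

The first bound gives $N_x(\epsilon,i)\le C_\epsilon K(x)\,i$. The second gives $K(x)\,i\le C\,(N_x(\epsilon_0,i)+N_x(\epsilon_0,i_0))$ for all $i\geq1$, with absolute constants $C,\epsilon_0,i_0$. The stated criterion follows from Theorem 2.5 and Lemma 3.1.

For a deterministic process with $X_t\to\infty$, a random set of times is a $\mathcal C_1$ set exactly when it almost surely has density zero. We use this in both examples.

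*Claim 1.* For $\beta>0$, let the process visit $1,2,3,\dots$ in order, staying at $x$ for $\lceil x^\beta\rceil$ steps. If $\alpha\ge\beta$, the set in the criterion is all of $\mathbb N$. If $\alpha<\beta$, then $G_x=O(\log x)$ almost surely, so $K(x)G_x=o(x^\beta)$ and the set has density zero. This process is thus learnable exactly when $\alpha<\beta$. Hence different values of $\alpha$ give different families.

*Claim 2.* Context $j$ occupies epoch $I_j$. The set in the criterion has density zero exactly when $K(j)G_j/2^j\to0$. By the two Borel–Cantelli lemmas, this holds almost surely if and only if $\sum_j\mathbb P(G_j>c2^j/K(j))<\infty$ for all $c>0$. Since $\mathbb P(G_j>y)=2^{-\lfloor y\rfloor}$ for $y\ge0$, this is the stated condition. ∎

In the last example, take $K(j)$ of order $2^j/\log j$. For every fixed $\epsilon$ and $i$, the set $\{t:\nu_t\le N_{X_t}(\epsilon,i)\}$ has density zero, yet the process is not learnable. So the random confidence level in (3) cannot be replaced by fixed ones.
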